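# Bayesian Opinion Exchange Is Hard on Typical Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational cost of Bayesian learning in a network of agents who repeatedly announce opinions about a binary state. This task is known to be PSPACE-hard, but the existing reduction uses exactly rational agents and histories that almost never occur. We show that neither is needed. It is PSPACE-hard to tell whether a posterior is near 0 or near 1 on a history of probability close to one half. It is also PSPACE-hard to implement *any* randomized strategies whose excess risk is inverse polynomial in the number of agents. We further prove PSPACE-hardness, on histories of constant probability, when agents announce their entire posteriors. These results settle two questions of Hązła, Jadbabaie, Mossel and Rahimian (2019).

## 1 INTRODUCTION

Opinion exchange networks are a standard model of how a group learns from dispersed evidence (Aumann, 1976; Geanakoplos and Polemarchakis, 1982; Gale and Kariv, 2003). Agents receive private signals about an unknown state, announce opinions to their neighbors, and update by Bayes' rule. In the ***binary action*** model an opinion is a best guess of the state. In the ***revealed belief*** model it is the posterior itself.

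To interpret an announcement, an agent must work out what the speaker would have said in other circumstances. The speaker faced the same task, so the reasoning is nested as deeply as the conversation is long. Special cases are manageable. Kanoria and Tamuz (2011) give algorithms for trees, and Aaronson (2005) shows that two agents can imitate a noisy Bayesian conversation with a number of samples independent of the size of their signals. Collina et al. (2025) obtain efficient protocols by weakening rationality to calibration.

For general networks, Hązła et al. (2021) proved that approximating a posterior is NP-hard in both models. Hązła et al. (2019) strengthened this to PSPACE-hardness for binary actions and #P-hardness for revealed beliefs. However, these reductions condition on a long list of coincidences among the signals. An algorithm could fail on all such histories and still be right in almost every run. The latter paper leaves two questions open:

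1. Does hardness, even NP-hardness, hold for signal configurations of non-negligible probability in a worst-case network?
2. Is the revealed belief model PSPACE-hard?

We answer both affirmatively. For binary actions we also allow the agents to be ***approximately optimal***: they may randomize and may behave arbitrarily on rare histories, provided each has small excess risk. The result therefore covers sampling-based and learned strategies, as well as exact Bayesians.

This robustness rules out hiding a hard problem in an unlikely event, since the agents may ignore that event. Instead, we make a typical run of the network carry out the computation. An agent who predicts what part of the network would have done on another input can stand in for a second copy of that part. This lets a network of polynomial size evaluate an exponentially large recursion, while algebraic self-correction stops errors from accumulating.

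## 2 BACKGROUND

### 2.1 OPINION EXCHANGE NETWORKS

The state $\theta$ is uniform on $\{0,1\}$, and $P_0,P_1$ denote probabilities given its value. A network is a directed graph on $N$ agents that specifies who observes whom. Some agents, called *sources*, receive a private bit. These bits are independent given $\theta$, with known rational probabilities in $(0,1)$. The other agents receive no signal.

Every agent makes an announcement at each time $t=0,\dots,T$. Her *view* at time $t$ consists of her signal, if any, and all earlier announcements of the agents she observes. A Bayesian agent computes the posterior probability that $\theta=1$ given her view. With revealed beliefs she announces this number. With binary actions she announces 1 if it exceeds $1/2$, and 0 otherwise.

For $T$ in unary, posteriors in both models can be computed in polynomial space. One enumerates the signal vectors, recursively computes the view each produces, and sums the probabilities of those that match. The recursion has depth $T$ and every number has polynomial length.

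### 2.2 APPROXIMATELY OPTIMAL AGENTS

With binary actions, a *profile* specifies the probability of announcing 1 for each agent, time and view. Coins are independent across agents and times. The profile is *$\varepsilon$-optimal* if every announcement $A$, made from view $H$, satisfies
$$P(A\ne\theta)\le\min_\phi P(\phi(H)\ne\theta)+\varepsilon ,$$
where all probabilities are generated by the profile itself. Bayesians form a $0$-optimal profile.

Define the *advantage* of a bit $B$ as $\operatorname{adv}(B)=P_1(B=1)-P_0(B=1)$, so that $P(B\ne\theta)=(1-\operatorname{adv}(B))/2$. For a view $h$, let $\Delta(h)=P_1(H=h)-P_0(H=h)$. Then $\varepsilon$-optimality is equivalent to
$$\sum_h|\Delta(h)|\;P\big(A\ne\mathbf 1\{\Delta(h)>0\}\mid H=h\big)\le2\varepsilon. \tag{1}$$
We will use two consequences repeatedly. A view $h$ is answered against the sign of $\Delta(h)$ with conditional probability at most $2\varepsilon/|\Delta(h)|$. Also, an agent's advantage is at least that of any bit she observes, minus $2\varepsilon$.

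As an intermediate model we use *sequential networks*. Here the graph is acyclic, and sources observe nobody and report their signals truthfully. Every other agent observes somebody and speaks once, after those she observes. Optimality is defined as above. Throughout, $O(\cdot)$ hides only absolute constants.

## 3 BINARY ACTIONS

Our reductions start from a quantified Boolean formula $\Phi$, whose truth is PSPACE-complete to decide. Proofs of all numbered results are in Appendix A.

**Theorem 1.** *Given $\Phi$ and $\gamma\in(0,1/10]$, one can construct in time $\mathrm{poly}(|\Phi|,1/\gamma)$ a binary action network, a horizon $T$, an agent $v$, and a tolerance $\varepsilon\ge1/\mathrm{poly}(|\Phi|,1/\gamma)$ with the following property. Under every $\varepsilon$-optimal profile, with probability at least $1-\gamma$, two designated neighbors of $v$ announce at time $T-1$*
$$(\theta,0)\quad\text{if $\Phi$ is true},\qquad\qquad(1,\theta)\quad\text{if $\Phi$ is false}. \tag{2}$$
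*For Bayesians, every other announcement in the view of $v$ at time $T$ is 0 on the same event. All signals have likelihood ratios in $[1/2,2]$.*

Thus $v$ hears the pair $(1,0)$ about half the time. This pair almost determines the state, but to learn which state it indicates she must evaluate $\Phi$.

**Corollary 1.**

*(a) Fix $\gamma\in(0,1/10]$. Given a Bayesian agent's view that has probability at least $1/2-\gamma$, it is PSPACE-complete to distinguish a posterior of at least $1-2\gamma$ from one of at most $2\gamma$.*

*(b) Fix $c>0$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time algorithm that maps a network, agent, time and view to an announcement yields an $N^{-c}$-optimal profile on every network.*

### 3.1 MOTIVATING EXAMPLE

Suppose that part of a network has drawn a uniform string $X$ and computed a balanced bit $g(X)$. We would like the value of $g$ at an independent uniform point $q$, without duplicating that part.

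Show a new agent a string $Z$ that equals $X$ with small probability and $q$ otherwise, and ask her to guess $g(X)$. If she was shown $q$, all guesses are equally good. If she was shown $X$, the right guess is $g(Z)$. She should therefore always answer $g(Z)$, which is usually $g(q)$.

Many such agents can share one evaluation of $g(X)$. A recursion that makes several calls per level then needs only one physical copy of each level. The resulting induction follows the bootstrapping arguments of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007), with an agent in place of a learned circuit.

### 3.2 PREDICTION CIRCUITS

A ***prediction circuit*** has independent fair input bits and a sequence of gates. Each gate has two *operands* $y_1,y_2$ and a tuple $z$ called its *view*, all of which are earlier wires. Its *target* is $\nu=1-y_1y_2$.

An *execution* assigns each gate a randomized function of its view, with independent coins. It is *$\tau$-optimal* if each gate misses its target with probability at most $\tau$ more than the best function of its view would.

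A gate whose view contains its operands is a *logic gate*, and acts as an approximate NAND. Other gates must predict a target they cannot see.

**Lemma 1.** *Given $\Phi$ and $\gamma$, one can construct in time $\mathrm{poly}(|\Phi|,1/\gamma)$ a prediction circuit and $\tau\ge1/\mathrm{poly}(|\Phi|,1/\gamma)$ such that, in every $\tau$-optimal execution, the last gate outputs $\mathbf 1\{\Phi\text{ is false}\}$ with probability at least $1-\gamma$.*

### 3.3 FROM CIRCUITS TO AGENTS

Agents care only about $\theta$, so we must make guessing $\theta$ equivalent to guessing a gate's target. We cannot tune the construction to the distribution of the wires, because that distribution is itself hard to compute.

An ***alarm*** of type $(p,q)$ is a source that *fires* with probability $p$ if $\theta=1$ and $q$ if $\theta=0$. Otherwise it is *quiet*. Firing is encoded by the signal 1 if $p>q$ and by 0 if $p<q$, so its advantage is $|p-q|$. In formulas, an alarm stands for its firing indicator. The *twin* $\bar G$ of an alarm $G$ is an independent alarm of type $(q,p)$. The probability that both are quiet does not depend on $\theta$.

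Take a circuit with $m$ wires and a small $\eta$ with $1/\eta$ an integer. Represent each input by a source with $P_1(1)=1/2+\eta^4$ and $P_0(1)=1/2$. For each gate, create the following alarms and their twins.

| Alarm | $G_1,\ G_2$ | $F$ | $B$ | $C$ |
|---|---|---|---|---|
| Type | $(2\eta,\eta)$ | $(\eta+\eta^2,\eta)$ | $(5\eta,5\eta/2)$ | $(\eta^2/2,\eta^2)$ |

Then add four agents:

- For $i=1,2$, agent $r_i$ observes $y_i,G_i,\bar G_i$.
- Agent $s$ observes $y_1,y_2,r_1,r_2,F,B,\bar G_1,\bar G_2$.
- Agent $w$, who represents the gate's output wire, observes $z,s,C,B,\bar B,G_1,\bar G_1,G_2,\bar G_2$.

Agents $s$ and $w$ also observe all alarms and twins of earlier gates.

When those earlier alarms are quiet, the wires say almost nothing about $\theta$, and only the new alarms matter. Agent $r_i$ announces $y_i\vee G_i$, and $s$ announces $y_1y_2F$. On hearing $s=0$, agent $w$ obtains evidence against $\theta=1$ in proportion to her belief that $y_1y_2=1$. She therefore guesses the target. The negation is a form of the rational anti-imitation studied by Eyster and Rabin (2014).

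**Lemma 2.** *Let $m\eta$ be below a sufficiently small absolute constant. For every $\eta^6$-optimal profile of this sequential network, there is an $O(m^2\eta)$-optimal execution of the circuit whose wire values are within total variation distance $O(m^2\eta)$ of the corresponding announcements, under either value of $\theta$.*

### 3.4 READING OUT THE ANSWER

Let $y$ be the agent representing the last gate. Her announcement carries the answer but little information about $\theta$. We use it to switch herding (Banerjee, 1992; Bikhchandani et al., 1992) on or off.

Add $M=\eta^{-2}$ alarms $E_i$ of type $(\eta/5,\eta/10)$, agents $k_i$ who observe $y$ and $E_i$, and an agent $a$ who observes $y$ and every $k_i$. Add a second copy of this structure, with alarms of type $(\eta/10,\eta/5)$, ending in an agent $b$. Finally, let $v$ observe $a$ and $b$.

**Lemma 3.** *Suppose the profile is $\eta^6$-optimal and, for some bit $y^*$, we have $P_\theta(y\ne y^*)\le\delta\le1/10$ for both values of $\theta$. With probability at least $1-2\delta-O(\eta)$, the pair $(a,b)$ equals $(\theta,0)$ if $y^*=0$ and $(1,\theta)$ if $y^*=1$.*

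### 3.5 REPEATED ANNOUNCEMENTS

To return to the model in which everyone speaks at every time, we use delay lines, as do Hązła et al. (2019). Approximate agents need one extra precaution. While indifferent, they could exchange random bits and use them to coordinate later errors.

Take a sequential network with $n$ agents. Place its sources at level 0 and its other agents at levels $2,4,\dots,T$ in topological order. Replace each edge by its own path of *relays* without signals, one at each intermediate level. To remove the indifference, add an alarm $o$ of type $(2\rho,\rho)$ that is observed by every agent who has no signal.

Call an announcement *scheduled* if its time equals the speaker's level, and *early* if its time is at least 1 and below that level.

**Lemma 4.** *Suppose every source of the sequential network has advantage at least $\alpha$. For every $\rho^2$-optimal profile of the new network, there is a $\kappa$-optimal sequential profile with $\kappa=O(n^7\rho/\alpha)$. The two runs can be coupled so that, except with probability $\kappa$:*

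- *the scheduled announcements of the original agents match the sequential run;*
- *each relay's scheduled announcement repeats that of her predecessor;*
- *all early announcements, and all announcements of $o$, are 0.*

## 4 REVEALED BELIEFS

An exact posterior can disclose the number of solutions to a subproblem, and thereby leak information that a reduction needs to hide. We avoid this by asking only whether each announcement equals one prescribed value. Whenever it does, the inner problem has a single possible outcome.

**Theorem 2.** *Given $\Phi$ and an integer $K\ge4$, one can construct in time $\mathrm{poly}(|\Phi|,\log K)$ a revealed belief network and a view $h$ of one Bayesian agent, such that $h$ has probability at least $\frac12(K+1)^{-13}$. The posterior given $h$ is at least $1-2/K$ if $\Phi$ is true and at most $1/K$ if $\Phi$ is false.*

A fixed $K$ gives PSPACE-completeness on views of constant probability. An exponentially large $K$ gives worst-case hardness with posteriors exponentially close to 0 or 1.

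### 4.1 ENCODING A GAME

Standard prenexing and auxiliary variables let us write $x_1\leftrightarrow\Phi$ as
$$\forall x_2\,\exists x_3\cdots\forall x_{n-1}\,\exists x_n\ \varphi(x_1,\dots,x_n).$$
Here $n$ is odd and $\varphi$ is a CNF with at most three distinct variables per clause. By introducing an existential copy of $x_1$, we may assume that $x_1$ occurs in only two clauses.

A *position* is a bit string of length between 1 and $n$, where strings of length $n$ must satisfy $\varphi$. A position is *losing* if none of its one-bit extensions is a losing position. In particular, all positions of length $n$ are losing. By backward induction, the position $(x_1)$ is losing exactly when the displayed formula holds. Hence the unique losing position of length one is $x^*=\mathbf 1\{\Phi\text{ is true}\}$.

We encode positions by the following equations in $\{0,1\}$-valued variables, where $x_i'$ represents the negative literal:
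$$a_1=1,\qquad x_i+x_i'=a_i\ \ (i\le n),\qquad a_i=a_{i+1}+d_i\ \ (i<n),$$
$$\sum_{\ell\in\mathcal C}\ell=a_n+e_{\mathcal C,1}+e_{\mathcal C,2}+e_{\mathcal C,3}\quad\text{for each clause }\mathcal C. \tag{3}$$
The variable $a_i$ records whether move $i$ has been played. Every solution describes a position, and every position has a solution.

### 4.2 THE NETWORK

We use two types of alarm, both with odds ratio $K^2$:
$$\text{common: }\Big(\frac K{K+1},\frac1{K+1}\Big),\qquad\text{rare: }\Big(\frac\eta{1+\eta},\frac\eta{K^2+\eta}\Big).$$
In this section $\eta=1/(2N_0)$, where $N_0$ is the total number of sources. Let $c=(1+\eta/K^2)/(1+\eta)$ be the likelihood ratio of a quiet rare alarm.

Give each variable of (3) an alarm and its twin. Use the common type for $a_1,x_1,x_1',d_1$, and for $e_{\mathcal C,1}$ in the two clauses containing $x_1$. Use the rare type otherwise. Add alarms $J_1,\dots,J_n$ without twins, with $J_1$ common and the others rare.

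We enforce equations by counting agents, as in Hązła et al. (2019, 2021). A *checker* observes the alarms on the left of an equation and the twins of those on the right. Her posterior odds are a known constant times $K^{2j}$, where $j$ is the number firing on the left minus the number firing on the right. She *passes* if $j$ has the value the equation requires. Passing thus corresponds to a single, efficiently computable announcement.

Create *system checkers* for (3) and for the equality of each alarm with its twin. Create *tag checkers*, numbered 1 to $n$, for $J_1=x_1$ and for $J_i=a_i$, $i\ge2$. Then, for $i=n-1,\dots,0$, add an agent $u_i$ who observes

- all system checkers and the tag checkers numbered above $i$;
- the agents $u_l$ with $l>i$;
- the alarms for $x_l,x_l'$ with $l\le i$.

For $i\ge1$, call $u_i$ *calm* if her announced odds equal $c^{n-i}$. The view $h$ of Theorem 2 is the one in which $u_0$ finds every checker passing and $u_1,\dots,u_{n-1}$ all calm.

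## 5 LIMITS OF THE HARDNESS RESULTS

The tolerance in Theorem 1 cannot be made constant unless PSPACE equals the polynomial hierarchy, by the following result.

**Proposition 1.** *For each fixed $\varepsilon>0$, there is a polynomial-time algorithm with an oracle in the polynomial hierarchy that implements an $\varepsilon$-optimal profile on every binary action network, for any horizon given in unary.*

Theorem 2, in contrast to Theorem 1, has to assume exact agents. Suppose each agent rounds her posterior down to $k$ binary places and appends $2N$ digits listing the signals she knows. Her view at time $t$ is then equivalent to the signals within distance $t$, so her posterior odds are a product of likelihood ratios. This takes polynomial time, and every announcement is within $2^{-k}$ of the speaker's true posterior under these strategies.

## 6 CONCLUSIONS

We have shown that Bayesian opinion exchange is PSPACE-complete on histories of constant probability, with either binary actions or revealed beliefs. With binary actions, hardness persists for all strategies of inverse polynomial excess risk. Our networks are directed, chosen in the worst case, and use signals of differing distributions. Whether the same results hold for undirected networks or identically distributed signals remains open.

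## A PROOFS

### A.1 PROOF OF LEMMA 1

**Arithmetization.** We use the construction of Shamir (1992) and Shen (1992). Let $\Phi$ have $n$ variables and a 3-CNF matrix. Let $D$ be the larger of $2n$ and three times the number of clauses. Let $\mathbb F$ be the field of size $2^k$, for the least $k$ with $2^k>D+1$.

Let $f_0:\mathbb F^n\to\mathbb F$ be the product over clauses of $1-\prod_\ell(1-\ell)$. Each later polynomial is obtained from the previous one's restrictions $U,V$ to $x_i=0,1$ by one of the operations
$$(1-x_i)U+x_iV,\qquad UV,\qquad1-(1-U)(1-V).$$
These respectively linearize $x_i$, quantify it universally, and quantify it existentially. Eliminate the quantifiers from the inside out, linearizing all variables before each elimination. This gives $f_0,\dots,f_L$ with $L=n(n+1)$, all of total degree at most $D$. The last is the constant $\mathbf 1\{\Phi\text{ is true}\}$.

Put $g_j(x,u)=f_j(x)+u$ on $\mathbb F^{n+1}$. Every bit of $g_j$ is balanced. Moreover, $g_{j+1}(X)$ is efficiently computable from $X$ and the values of $g_j$ at two points determined by $X$.

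**The circuit.** Let $\beta$ be the largest power of two not exceeding $1/(8(D+1))$, and put $\delta_*=\beta^2/(3k)$. Let $R$ be the least odd integer with $2e^{-R/8}\le\min(\delta_*,\gamma/2)$.

Stage $j$ has fresh inputs $X_j\in\mathbb F^{n+1}$ and outputs $Y_j\in\mathbb F$. Stage 0 computes $Y_0=g_0(X_0)$ with logic gates.

In stage $j+1$, a *probe* at a point $q$ first forms a bit $\xi$ of mean $\beta$ from fresh inputs. It uses logic gates to set $Z=X_j$ if $\xi=1$ and $Z=q$ otherwise. It then returns the outputs of $k$ gates with view $Z$ whose targets are the bits of $Y_j$. To obtain such a target, take both operands to be the negated bit.

To evaluate $g_j$ at a point $p$, we use the self-correction of Beaver and Feigenbaum (1990) and Lipton (1991). Fix distinct nonzero $\lambda_0,\dots,\lambda_D\in\mathbb F$. One *trial* draws a fresh uniform direction $d$, probes every point $p+\lambda_id$, and interpolates a polynomial of degree at most $D$ at zero. Take the bitwise majority of $R$ trials. Two such evaluations give $Y_{j+1}$.

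The last gate subtracts the final coordinate of $X_L$ from $Y_L$ and tests whether the result is zero. The circuit has polynomial size $m$. Set
$$\tau=\frac{\min(\delta_*,\gamma/2)}{2m+1}.$$

**Analysis.** In a $\tau$-optimal execution each logic gate errs with probability at most $\tau$. Replace all logic gates by exact ones. This changes the law of the wires by at most $m\tau$, so the other gates are now $\delta_*$-optimal. We analyze this modified execution.

Let $\delta_j=P(Y_j\ne g_j(X_j))$, so that $\delta_0=0$, and suppose $\delta_j\le\delta_*$. Consider a probe gate in stage $j+1$. For a randomized rule $\sigma$, let $e(\sigma)$ be its probability of disagreeing with the relevant bit of $g_j$ on a uniform input. The probed point is independent of $X_j$ and $\xi$, and that bit is balanced. Hence the probability that $\sigma(Z)$ misses the target is within $\delta_j$ of
$$\beta\,e(\sigma)+\frac{1-\beta}2 .$$
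Comparing the gate's rule with the rule that has $e=0$ gives
$$e(\sigma)\le\frac{\delta_*+2\delta_j}\beta\le\frac\beta k .$$

Now condition on $X_{j+1}$. Call a trial successful if all its bits $\xi$ are zero and all its probe gates return the correct bits of $g_j$ at the probed points. Each probed point is uniform, so a trial fails with probability at most $(D+1)(\beta+\beta)\le1/4$.

Success depends only on the trial's own inputs and coins, so these events are independent across trials. A successful trial returns $g_j(p)$. Hoeffding's inequality therefore gives $\delta_{j+1}\le2e^{-R/8}\le\delta_*$, which completes the induction. The original execution errs with probability at most $\delta_L+m\tau\le\gamma$. ∎

### A.2 PROOF OF LEMMA 2

Let $P^\circ$ be the law of the run when the inputs are fair and all alarms are quiet. Under either state, the alarms and twins of one gate have total firing probability at most $16\eta$. Thus the law of the run under $P_\theta$ is within $\Gamma=17m\eta$ of $P^\circ$.

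Let $P'_\theta$ be $P_\theta$ with only the inputs replaced by fair bits. This changes probabilities by at most $m\eta^4$, so under $P'$ the profile is $O(m\eta^4)$-optimal.

Fix a gate. Under $P'_\theta$, conditional on all earlier alarms being quiet, the earlier wires have law $P^\circ$ for both states. Call a value $y=(y_1,y_2)$ of the operands *frequent* if $P^\circ(y)\ge10\Gamma$.

**The agents $r_i$.** Every wire has advantage at least $\eta^4$. For inputs this holds by definition, and each gate output observes an alarm of advantage $\eta$.

Work under the true law, with $y$ frequent and $\bar G_i$ quiet. If $G_i$ is quiet, the view of $r_i$ has
$$\Delta=(2y_i-1)\operatorname{adv}(y_i)(1-\eta)(1-2\eta).$$
If $G_i$ fires, it has
$$\Delta\ge\eta(1-\eta)\big(2P_1(y_i)-P_0(y_i)\big)\ge7\Gamma\eta(1-\eta)\ge\eta^2 .$$
Here $P_\theta(y_i)$ denotes the probability of the given value of that wire. By (1), on each of these views $r_i=y_i\vee G_i$, except with conditional probability $O(\eta^2)$.

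**The agent $s$.** Consider the view in which $y$ is frequent, $r_i=y_i$ for both $i$, $F=f$, and all other observed alarms are quiet. Its probability under $P'_\theta$ is
$$Q\;P^\circ(y)\;P_\theta(F=f)\;P_\theta(B\text{ quiet})\prod_{i=1}^2P_\theta(\bar G_i\text{ quiet},\ r_i=y_i\mid y_i).$$
Here $Q\ge1-\Gamma$ is the probability that the earlier alarms are quiet, which does not depend on $\theta$.

Up to $O(\eta^2)$, the ratio between $\theta=1$ and $\theta=0$ is $1+\eta f$ for the factor involving $F$. It is $1-5\eta/2$ for the factor involving $B$, and $1+\eta y_i$ for the $i$-th factor of the product. The likelihood ratio of the view is therefore
$$1+\eta\big(y_1+y_2+f-\tfrac52\big)+O(\eta^2).$$
So $\Delta$ is positive exactly when $y_1y_2f=1$, and $|\Delta|=\Omega(\eta^2P^\circ(y))$.

Let $P^f$ be the law with fair inputs, $F=f$, and all other alarms quiet. Apply (1) under $P'$. Adding the infrequent values of $y$ and the errors of the $r_i$ gives
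$$P^f(s\ne y_1y_2f)\le O(m\eta^2)+40\Gamma+O(\eta^2)=O(m\eta),\qquad f=0,1. \tag{4}$$

**The agent $w$.** Let $\sigma(z)$ be her probability of announcing 1 when she sees $z$, $s=0$, and only quiet alarms. Under $P'$ this view has
$$\Delta=Q'\sum_{f=0}^1c_f\,P^f(z,\ s=0).$$
Here $Q'\ge1/2$ is the probability that the alarm and twin pairs she observes are quiet, and
$$c_f=P_1(C\text{ quiet})P_1(F=f)-P_0(C\text{ quiet})P_0(F=f).$$
Direct calculation gives $c_1=\eta^2+O(\eta^3)$ and $c_0=-\eta^2/2+O(\eta^3)$.

Suppose she replaces $\sigma$ on these views by a Boolean function $\phi$. By (4), her advantage increases by
$$Q'\eta^2\Big(\mathbb E^\circ\big[(\phi(z)-\sigma(z))(\nu-\tfrac12)\big]+O(m\eta)\Big).$$
The increase is at most $O(m\eta^4)$, so
$$\mathbb E^\circ\big[(\phi(z)-\sigma(z))(2\nu-1)\big]\le O(m\eta).$$
The left side is the probability that $\sigma$ misses $\nu$, minus the probability that $\phi$ does.

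Finally, use the rules $\sigma$ as an execution of the circuit. By (4), under $P^\circ$ every agent $s$ announces 0, except with total probability $O(m^2\eta)$. The wires of this execution are therefore within $O(m^2\eta)$ of their law under $P^\circ$, and hence under $P_\theta$. The last inequality then shows that the execution is $O(m^2\eta)$-optimal. ∎

### A.3 PROOF OF LEMMA 3

Agent $y$ observes an alarm of advantage $\eta$, so $\operatorname{adv}(y)\ge0.9\eta$. For agent $k_i$ we obtain
$$\Delta(1,\text{quiet})\ge\operatorname{adv}(y)-\eta/5\ge\eta/2,$$
$$\Delta(0,\text{quiet})\le-(1-\eta/10)\operatorname{adv}(y)\le-\eta/2,$$
$$\Delta(y^*,\text{fired})\ge0.9\eta/5-\eta/10=0.08\eta .$$
By (1) and a union bound, given $y=y^*$ and either state, all the $k_i$ equal $y\vee E_i$ except with probability $O(M\eta^5)=O(\eta^3)$.

If $y^*=0$, agent $a$ could test whether $\sum_ik_i>3M\eta/20$. By Chebyshev's inequality this rule misses $\theta$ with probability at most $\delta+O(\eta)$. Near-optimality gives $P(a\ne\theta)\le\delta+O(\eta)$.

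If $y^*=1$, the all-ones view of $a$ has probability $P_\theta(y=1)-O(\eta^3)$ under each state. It therefore has $\Delta\ge\eta/2$, and (1) gives $P(a\ne1)\le\delta+O(\eta)$.

Exchanging 0 and 1 throughout shows, with the same error bound, that $b=\theta$ if $y^*=1$ and $b=0$ if $y^*=0$. ∎

### A.4 PROOF OF LEMMA 4

The new network has $N=O(n^3)$ agents and $T\le2n$. We may assume that $n^7\rho/\alpha$ is small, as the claim is otherwise trivial.

**Early announcements.** By induction on time, each early announcement is a function of coins and of the signal $S_o$ of $o$. The same holds for the announcements of $o$. Any such bit $A$ satisfies
$$\operatorname{adv}(A)\le\rho\,\big(1-P(A=1\mid S_o=0)\big).$$
Agent $o$ can report her signal, and an early speaker can copy the first announcement of $o$. Hence $\operatorname{adv}(A)\ge\rho-4\rho^2$, and so $P(A=1\mid S_o=0)\le4\rho$.

Let $\mathcal E$ be the event that all these announcements are 0. Under either state it fails with probability at most $\kappa_0=O(n^4\rho)$.

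**Relays.** By induction on level, each scheduled announcement has advantage at least $\alpha-2\rho^2(T+1)\ge\alpha/2$.

Let $A$ be a relay's scheduled announcement and $Y$ that of her predecessor. Let $A'$ be what she would announce, using the same coins, if the early announcements and those of $o$ in her view were set to 0. Then $A'=A$ on $\mathcal E$.

Her only remaining input is possibly the time-zero announcement of a predecessor without a signal. The graph is acyclic and coins are fresh, so this announcement is independent of $(\theta,Y)$. Thus $A'$ is obtained from $Y$ through a fixed binary channel. If its two error probabilities are $e_0,e_1$, then
$$\operatorname{adv}(Y)(1-e_0-e_1)=\operatorname{adv}(A')\ge\operatorname{adv}(Y)-2\rho^2-2\kappa_0 .$$
It follows that $e_0+e_1=O(n^4\rho/\alpha)$. The same argument applies to a source, with $Y$ her signal. So, except with probability $\kappa_1=O(n^7\rho/\alpha)$, the event $\mathcal E$ holds and all relays and original sources are faithful.

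**The sequential profile.** Let each original agent without a signal use her scheduled rule, with zeros substituted as above. Treat the time-zero announcements of her incoming relays as additional coins. No other agent observes those relays, so the coins of different original agents are independent.

This defines a sequential profile whose run matches the scheduled announcements except with probability $\kappa_1$. Any alternative sequential rule can also be applied to the relayed bits, so the profile is $(\rho^2+2\kappa_1)$-optimal. ∎

### A.5 PROOFS OF THEOREM 1 AND COROLLARY 1

Apply Lemma 1 with failure probability $\gamma/10$. Choose an inverse polynomial $\eta$ such that $m^2\eta$ is a sufficiently small multiple of $\min(\tau,\gamma)$. Build the sequential network of Sections 3.3 and 3.4, placing $v$ last. It has polynomial size $n$, and all its sources have advantage at least $\eta^4$.

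By Lemmas 1 and 2, every $\eta^6$-optimal profile satisfies the hypothesis of Lemma 3 with $y^*=\mathbf 1\{\Phi\text{ is false}\}$ and $\delta=\gamma/5$. Hence $(a,b)$ is as in (2), except with probability $2\gamma/5+O(\eta)$.

Apply Lemma 4 with $\rho$ a sufficiently small constant times $\eta^{10}/n^7$, so that $\kappa\le\eta^6$, and set $\varepsilon=\rho^2$. The designated neighbors are the last relays from $a$ and $b$ to $v$. For Bayesians their time-zero announcements are 0 by tie-breaking, and the remaining entries of the view are 0 by Lemma 4. The likelihood ratio bound follows from the listed signal types. This proves Theorem 1.

For part (a) of the corollary, let $h$ be the view containing $(1,0)$ in the designated entries and zeros elsewhere. With $\theta^*=\mathbf 1\{\Phi\text{ is true}\}$, Theorem 1 gives
$$P(H=h,\ \theta=\theta^*)\ge\tfrac12-\gamma,\qquad P(H=h,\ \theta\ne\theta^*)\le\gamma .$$
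The posterior of $\theta^*$ is thus at least $1-2\gamma$. Membership in PSPACE was shown in Section 2.1.

For part (b), take $\gamma=1/10$ and add isolated agents until $N^{-c}\le\varepsilon$. Draw signals given $\theta=1$ and run the supposed algorithm for every agent and time. With probability at least $4/5$, the second designated neighbor announces $\mathbf 1\{\Phi\text{ is false}\}$. This decides $\Phi$ in randomized polynomial time. ∎

### A.6 PROOF OF THEOREM 2

Arrange the network in levels with relays as in Section 3.5, omitting $o$. An agent without a signal announces $1/2$ before her level. A relay repeats her predecessor exactly, since $P(\theta=1\mid\mu)=\mu$ for any posterior $\mu$. We may therefore treat each agent as speaking once.

We prove the following by downward induction on $i=n,\dots,1$.

> Suppose the system checkers and the tag checkers numbered above $i$ pass. Then $u_i,\dots,u_{n-1}$ are all calm if and only if the position has length less than $i$, or is a losing position of length $i$.

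For $i=n$ both conditions always hold. Assume the claim for $i+1$.

If one of $u_{i+1},\dots,u_{n-1}$ is not calm, the position has length greater than $i$, and both conditions fail.

Otherwise, the view of $u_i$ tells her exactly three things: that the checkers she observes pass, what the moves up to $i$ are, and that the position has length at most $i$ or is a losing position of length $i+1$. Her view does not depend on $J_1,\dots,J_i$, so we marginalize these out.

An alarm and its twin with equal values contribute likelihood ratio one. Each configuration compatible with her view therefore has likelihood ratio
$$c^{\,n-i}K^{2a_{i+1}} .$$
Her posterior odds are an average of these ratios with strictly positive weights. She is thus calm exactly when no compatible configuration has $a_{i+1}=1$.

If the position has length less than $i$, this is automatic. Otherwise she sees a prefix $p$ of length $i$, and the compatible positions are $p$ and its losing one-bit extensions. She is calm exactly when there is no such extension, that is, when $p$ is losing. In that case the actual position must be $p$. This completes the induction.

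On the view $h$, the claim for $i=1$ forces the position to be $(x^*)$. The tag checkers then force $J_1=x^*$ and $J_2=\dots=J_n=0$. Every compatible configuration has likelihood ratio
$$c^{\,n-1}K^{2x^*-1},$$
so these are the posterior odds. Since $1/2\le c^{n-1}\le1$, the stated posterior bounds follow.

Finally, the position $(x^*)$ has a solution of (3) in which every rare variable is zero. By the claim, the corresponding configuration of signals produces $h$. Under either state, all rare alarms and their twins are quiet with probability at least $1-N_0\eta=1/2$. The other 13 sources each take their required value with probability at least $1/(K+1)$. Independence gives the bound on the probability of $h$. ∎

### A.7 PROOF OF PROPOSITION 1

We use the approximate counting theorem of Stockmeyer (1985). For any oracle $\mathcal O$, the number of strings of a given length accepted by a polynomial-time predicate with oracle $\mathcal O$ can be approximated within a factor $1\pm1/\mathrm{poly}$, in deterministic polynomial time with a $\Sigma_2^{p,\mathcal O}$ oracle. Clearing denominators turns probabilities over signal vectors into such counts.

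Treat each pair of an agent and a time as a node, and let $n=N(T+1)$. We mark each node as either *copying* a specified announcement in its view, or *inferring*. On a view $h$, an inferring node estimates $P_0(h)$ and $P_1(h)$ within a factor $1\pm\varepsilon/10$ and announces the state with the larger estimate. It can choose the wrong sign only if $|\Delta(h)|\le\frac\varepsilon{10}(P_0(h)+P_1(h))$. Its advantage is therefore within $\varepsilon/5$ of the optimum.

Define a node's depth as the largest number of inferring nodes on a chain of observations ending at it. Given the marks, a copying node is evaluated by following pointers, and the view of an inferring node involves only nodes of smaller depth. By induction, nodes of depth $j$ can be evaluated at level $O(j)$ of the hierarchy.

Choose the marks in time order. At each node, estimate to within $\varepsilon/(10n)$ the advantages of the inferring rule and of every observed announcement. Infer if there is no observed announcement, or if the first estimate exceeds all the others by at least $\varepsilon$. Otherwise copy the announcement with the largest estimate. In both cases the advantage is within $2\varepsilon$ of the optimum, so the profile is $\varepsilon$-optimal.

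Along a chain of observations, a copying node lowers the advantage by at most $\varepsilon/(5n)$, while an inferring node raises it by at least $\varepsilon-\varepsilon/(5n)$. Advantages lie in $[-1,1]$, so every depth is $O(1/\varepsilon)$. Both the marks and the announcements can thus be computed with an oracle at a fixed level of the hierarchy. ∎
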